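# Evolution Strategies for Multimodal Optimization: Global Convergence and the Critical Population Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolution strategies are used on rugged objectives because, with a large population, they are observed to pass over local minima. Their rigorous convergence rates, however, concern unimodal functions or the neighborhood of one local minimum. We prove global convergence in polynomial time on a class of objectives that may have exponentially many local minima. The class consists of a quadratic plus the squared distance of a smooth stationary kernel, and it contains the rotated Rastrigin and Griewank functions. First, we show that in high dimension the rank-based updates equal, in the mean and to leading order, a multiple of the gradient and Hessian of the Gaussian smoothing of the objective. Next, we show that rank-μ CMA-ES with population $d^2\log^3 d$ approaches the global minimizer at a linear rate. If the objective is separable in an unknown orthonormal basis, an isotropic strategy needs a population of only $O(\sqrt d\log d)$, and $O(d\log d\,\log(1/\epsilon))$ evaluations in total. Finally, we prove a lower bound of the same order for the population size on the Rastrigin function. This scaling had been predicted by approximate models.

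## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be a function with many local minima, and consider the problem of finding

$$x^*=\operatorname*{argmin}_{x\in\mathbb R^d} f(x)\tag{1}$$

when the only feedback is the ranking of a batch of points by their values. An evolution strategy draws $\lambda$ points from a Gaussian distribution, ranks them, and moves the mean and covariance toward the better ones. Rank-μ CMA-ES [11] and natural evolution strategies [22] have this form, and both are natural gradient methods [16]. Hansen and Kern [10] found experimentally that enlarging $\lambda$ lets CMA-ES solve (1) on several highly multimodal functions. This observation underlies the standard restart scheme [3]. The model example is the Rastrigin function

$$\mathrm{Ras}(x)=\sum_{i=1}^d\big(x_i^2+10(1-\cos 2\pi x_i)\big),$$

which has $63^d$ local minima.

The existing theory does not explain this behavior. Linear convergence is known on smooth strongly convex and scaling-invariant functions [1, 21], and for CMA-ES on ellipsoidal functions [7]; see also [13]. For multimodal functions, Glasmachers [9] proved that the (1+1) strategy accumulates at a critical point. Gissler [8] recently proved linear convergence to a local minimum from a nearby start with a small step size. Global guarantees for related consensus-based methods [6] cover very general objectives and suffer from the curse of dimensionality. Gaussian smoothing is known to convexify Rastrigin-like functions [14], and graduated optimization exploits such smoothing using gradients or function values and a prescribed schedule [12]. An evolution strategy sees only ranks and generates its own schedule.

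The closest works are those of Omeradzic and Beyer [17] and of Schönenberger and Beyer [19]. They treat the oscillating part of the Rastrigin function as Gaussian noise and validate the resulting models by simulation. In particular, [19] predicts that the population must grow like $\sqrt d\log d$. We know of no proof of this prediction. Nor do we know of a proof that a rank-based evolution strategy solves the Rastrigin problem in time polynomial in $d$.

In this paper we address both questions, for strategies whose covariance or step size follows the natural gradient.

**Our Contributions:** All results are for sufficiently large $d$. Table 1 in Section 7 collects the bounds.

- **Ranks estimate smoothed derivatives:** We identify the expected update in individual directions, where it has size $d^{-1/2}$, up to an error $\tilde O(d^{-4/7})$. Discontinuous selection rules such as truncation are allowed.
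- **Global convergence:** We prove a linear rate for full covariance adaptation on the whole class. On rotated separable objectives, step-size adaptation uses a number of evaluations within $O(\log^2d)$ of optimal.
- **Population size:** On the Rastrigin function, $\lambda\ge C\sqrt d\log d$ succeeds. For $\sqrt d\ll\lambda\le c\sqrt d\log d$, the step size becomes polynomially small while the mean lies outside the global basin, even if the run starts at $x^*$.

### 1.1 Motivating Application

In search by similarity feedback, a user has a target $x^*$ in mind and ranks candidates by $\|\Psi(x)-\Psi(x^*)\|$, for an embedding $\Psi$ unknown to the learner. Suppose that $\Psi$ concatenates a linear map $Lx$ with Fourier features $a_k(\cos\langle\xi_k,x\rangle,\sin\langle\xi_k,x\rangle)$, as in [18]. Then

$$\|\Psi(x)-\Psi(x^*)\|^2=\|L(x-x^*)\|^2+2\sum_k a_k^2\big(1-\cos\langle\xi_k,x-x^*\rangle\big).$$

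The oscillating terms can create spurious minima at many scales. This objective has the form (2) below, so our results give conditions under which $x^*$ is recovered from rankings alone.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms. The vector $z$ is standard Gaussian, and $N$ is a standard normal variable with distribution function $\Phi$.

**Assumption 2.1 (Rugged quadratic).** For a positive measure $\nu$ and a matrix $Q\succeq I$ with $Q+\int\xi\xi^\top\nu(d\xi)\preceq KI$,

$$f(x)=f(x^*)+\tfrac12(x-x^*)^\top Q(x-x^*)+\int\big(1-\cos\langle\xi,x-x^*\rangle\big)\,\nu(d\xi).\tag{2}$$

Since only ranks are used, the results extend to strictly increasing transformations of $f$.

**Assumption 2.2 (Separability).** In some orthonormal basis, $Q$ is diagonal and $\nu$ is supported on the coordinate axes.

The algorithm does not know this basis. It is rotation invariant, so under Assumption 2.2 we take coordinates and $\|\cdot\|_\infty$ in that basis.

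**Example 1.** Every rotation and translation of $\frac12\mathrm{Ras}$ satisfies both assumptions with $K=1+20\pi^2$.

**Example 2.** The Griewank function $\|x\|^2/4000+1-\prod_i\cos(x_i/\sqrt i)$, multiplied by $2000$, satisfies Assumption 2.1 with $K=2001$. Here $\nu$ is uniform on the vectors $(\pm 1/\sqrt i)_{i\le d}$.

**Assumption 2.3 (Weights).** The weights $w_1\ge\dots\ge w_\lambda\ge0$ sum to one. For a constant $W$,

$$\lambda w_1\le W\log\lambda,\qquad v:=\sum_jw_j^2\le \frac W\lambda,\qquad c_w:=-\sum_jw_j\mathbf E N_{j:\lambda}\ge\frac1W,$$

where $N_{1:\lambda}\le\dots\le N_{\lambda:\lambda}$ are standard normal order statistics.

This covers the default logarithmic weights of CMA-ES, and equal weights on the best $\lfloor q\lambda\rfloor$ points for fixed $q\in(0,1)$. By Cauchy–Schwarz, $v\ge1/\lambda$ and $c_w\le\sqrt W$. Assumptions 2.1 and 2.3 are in force throughout.

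> **Algorithm 1: Rank-based Evolution Strategy**
>
> **Input:** $m_0$, $\Sigma_0=\sigma_0^2I$, weights $w$, learning rate $\zeta\in(0,1]$.
>
> **for** $t=0,1,2,\dots$ **do**
>
> 1. **Sample** independent $z_1,\dots,z_\lambda\sim N(0,I)$.
> 2. **Sort** them as $z_{(1)},\dots,z_{(\lambda)}$ by increasing $f(m_t+\Sigma_t^{1/2}z_j)$, breaking ties at random.
> 3. **Set** $\hat g=\sum_jw_jz_{(j)}$ and $\hat G=\sum_jw_j(z_{(j)}z_{(j)}^\top-I)$.
> 4. **Update** $m_{t+1}=m_t+\Sigma_t^{1/2}\hat g$, and use one of the following rules.
>    - *Full:* $\Sigma_{t+1}=\Sigma_t^{1/2}\varphi(\zeta\hat G)\Sigma_t^{1/2}$, where $\varphi(X)=I+X$ or $\varphi(X)=e^X$.
>    - *Isotropic:* $\Sigma_{t+1}=\sigma_{t+1}^2I$, where $\sigma_{t+1}=\sigma_t\exp(\zeta\operatorname{tr}\hat G/(2d))$.
>
> **end for**

The choice $I+X$ is pure rank-μ CMA-ES, and $e^X$ is the exponential update of [22]. The isotropic rule is the natural gradient step-size rule studied in [21].

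For a state $(m,\Sigma)$, let $\sigma^2$ be the smallest eigenvalue of $\Sigma$ and $\kappa=\|\Sigma\|/\sigma^2$. Define

$$y=\Sigma^{-1/2}(m-x^*),\qquad h(z)=\frac{f(m+\Sigma^{1/2}z)}{\sigma^2},\qquad \mu=\mathbf Eh,\qquad s^2=\operatorname{Var}h,\qquad \gamma=\frac{c_w}s .$$

Then $\|\nabla^2h\|\le K\kappa$, and

$$\frac{(\operatorname{tr}\mathbf E\nabla^2h)^2}{2d}\le s^2\le\mathbf E\|\nabla h\|^2\le\|\mathbf E\nabla h\|^2+(K\kappa)^2d.\tag{3}$$

The first inequality is Cauchy–Schwarz applied to $\operatorname{Cov}(h,\|z\|^2)=\operatorname{tr}\mathbf E\nabla^2h$. The other two follow from the Gaussian Poincaré inequality.

Throughout, $K$ and $W$ are fixed, $d$ is large in terms of them, and $\sqrt d\le\lambda\le d^{10}$. Asymptotic estimates are uniform over objectives, weights and the states under consideration. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $d$. Polynomially many such events hold simultaneously. The variables we truncate have polynomially bounded second moments, so truncating on such events changes their means negligibly. We use this when applying the Azuma and McDiarmid inequalities.

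**Lemma 2.1 ([5, Theorem 2.2]).** Let $k$ be a $C^2$ function such that $k(z)$ has a finite fourth moment and variance $s_k^2>0$. The total variation distance between $k(z)$ and the normal law with the same mean and variance is at most

$$2\sqrt5\,(\mathbf E\|\nabla k\|^4)^{1/4}(\mathbf E\|\nabla^2k\|^4)^{1/4}/s_k^2 .$$

The next lemma shows that, at every scale, the smoothed objective is strongly convex within a fraction of a standard deviation of $x^*$. Set $\tau=(\log 8K)^{-1/2}<1$.

**Lemma 2.2.** Suppose that $\|y\|\le\tau$. Let $H=\mathbf E\nabla^2f(m+\Sigma^{1/2}z)$. Then $\mathbf E\nabla f(m+\Sigma^{1/2}z)=\bar H(m-x^*)$ for a symmetric matrix $\bar H$, and

$$\tfrac34I\preceq H,\bar H\preceq KI,\qquad 2\bar H-H\succeq\tfrac12I .$$

If Assumption 2.2 holds and $\Sigma=\sigma^2I$, it suffices that $\|y\|_\infty\le\tau$, and both matrices are diagonal.

**Proof.** Put $a_\xi=\langle\xi,m-x^*\rangle$ and $b_\xi=e^{-\xi^\top\Sigma\xi/2}$. Differentiating (2) and averaging gives

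$$H=Q+\int\xi\xi^\top b_\xi\cos a_\xi\,d\nu,\qquad \bar H=Q+\int\xi\xi^\top b_\xi\frac{\sin a_\xi}{a_\xi}\,d\nu .$$

Under either hypothesis, $a_\xi^2\le\tau^2\xi^\top\Sigma\xi$ for $\nu$-almost every $\xi$. If $|a_\xi|\le\pi/2$, then $0\le\cos a_\xi\le\sin a_\xi/a_\xi\le1$. Otherwise $b_\xi\le e^{-1/\tau^2}=1/(8K)$, so these frequencies contribute at most $1/8$ in norm to each integral. Hence $H,\bar H\succeq\frac78I$ and $\bar H-H\succeq-\frac14I$. The upper bounds follow from Assumption 2.1. ∎

## 3 Mean and Fluctuation Bounds for Rank-based Updates

If the weights were replaced by function values, Stein's identities would make $\hat g$ and $\hat G$ estimators of the smoothed gradient and Hessian [4, 15]. We show that this survives ranking. Normal approximations of the ranking, and the coefficient $c_w$, are familiar from progress-rate theory; see [2] for a rigorous treatment of quadratics. Here a normal approximation alone is insufficient, because its error $d^{-1/2}$ is as large as the signal in a single direction.

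**Definition 3.1 (Regular state).** A state is *$B$-regular* if $K\kappa\le B$, $s\ge\sqrt d/B$, and one of the following holds.

- (a) $\|y\|\le B$. In this case $\mathcal E$ denotes the set of all unit vectors.
- (b) Assumption 2.2 holds, $\Sigma=\sigma^2I$ and $\|y\|_\infty\le B$. In this case $\mathcal E$ denotes the set of signed coordinate vectors.

The notation $\tilde O(\cdot)$ hides a universal power of $B\log d$. We always have $B=O(d^{2\beta})$, where $\beta>0$ is a universal constant, small enough that each of the finitely many hidden factors below is at most $d^{1/100}$.

**Theorem 3.1.** At a $B$-regular state, for every $e\in\mathcal E$,

$$\langle e,\mathbf E\hat g\rangle=-\gamma\,\mathbf E\partial_eh+\tilde O(d^{-4/7}),\qquad \langle e,\mathbf E\hat G\,e\rangle=-\gamma\,\mathbf E\partial_e^2h+\tilde O(d^{-4/7}).$$

Two lemmas prepare the proof. The first is a standard finite-population form of the quantile weighting in [2, 16].

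**Lemma 3.1.** Let $F$ be the distribution function of $h(z)$, and let $P(u)=\lambda\,\mathbf E\,w_{1+\mathrm{Bin}(\lambda-1,u)}$. There is a nonincreasing $\omega:\mathbb R\to[0,\lambda w_1]$ with $P(F(a))\le\omega(a)\le P(F(a-))$ such that

$$\mathbf E\hat g=\mathbf E[\omega(h(z))z],\qquad \mathbf E\hat G=\mathbf E[\omega(h(z))(zz^\top-I)].$$

Moreover, $c_w=-\mathbf E[P(\Phi(N))N]$.

**Proof.** Use independent uniform tie-breakers to place $U_j$ uniformly in $[F(h(z_j)-),F(h(z_j))]$. The $U_j$ are independent, uniform on $[0,1]$, and ordered as the samples are. Given $(z_j,U_j)$, the rank of sample $j$ is $1+\mathrm{Bin}(\lambda-1,U_j)$. Since $P$ is nonincreasing, we may take $\omega(a)$ to be its average over $[F(a-),F(a)]$. The last claim is the same computation for a linear objective. ∎

**Lemma 3.2.** At a $B$-regular state, for every $e\in\mathcal E$:

1. $\partial_eh(z)=\tilde O(1)$ w.o.p. and in $L^4$. Also $\|\nabla h(z)\|=\tilde O(\sqrt d)$ in $L^4$.
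2. The law of $(\langle e,z\rangle,h(z))$ is within $\delta=\tilde O(d^{-1/2})$, in total variation, of $N(0,1)\otimes N(\mu,s^2)$.

**Proof.** The function $h$ is even about $-y$, and in case (b) it is even in each coordinate separately. Since $\nabla h$ is $B$-Lipschitz, this gives $|\mathbf E\partial_eh|\le B^2$. Gaussian concentration proves part 1, because $\mathcal E$ contains an orthonormal basis.

For part 2, fix $|a|\le\log d$. Given $\langle e,z\rangle=a$, the law of $h$ is that of $h(z+(a-\langle e,z\rangle)e)$. By Taylor's theorem and part 1, this variable differs from $h(z)$ by $\tilde O(1)$ in $L^2$. Its mean and standard deviation are therefore $\mu+\tilde O(1)$ and $s+\tilde O(1)$.

As a function on $e^\perp$, it has gradient $\tilde O(\sqrt d)$ in $L^4$ and Hessian of norm at most $B$. By Lemma 2.1, its law is within $\tilde O(d^{-1/2})$ of a normal law, which is within $\tilde O(1/s)$ of $N(\mu,s^2)$. Integrating over $a$ finishes the proof, since $|\langle e,z\rangle|\le\log d$ w.o.p. ∎

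In particular, every nonnegative function $k$ on $\mathbb R$ satisfies

$$\mathbf E\,k(h(z))\le\|k\|_{1}/s+\delta\|k\|_\infty.\tag{4}$$

**Proof of Theorem 3.1.** Write $q(z)=\langle e,z\rangle^2-1$ and $\rho(\mu,s)=-\mathbf E[\omega(\mu+sN)N]/s$. Differentiating the normal density shows that both partial derivatives of $\rho$ are $O(\|\omega\|_\infty/s^2)=\tilde O(1/d)$. Steps 1 and 2 use only that $\omega$ is nonincreasing and $\|\omega\|_\infty=\tilde O(1)$.

*Step 1: Replacing $\omega$ by a smooth function.* Let $\varepsilon=d^{-3/7}$ and $z'=\sqrt{1-\varepsilon^2}\,z+\varepsilon u$, where $u$ is an independent standard Gaussian vector. Put

$$R_0=h(z')-h(z)-\varepsilon\langle\nabla h(z),u\rangle .$$

The Poincaré inequality in $u$ gives

$$\mathbf E\operatorname{Var}(R_0\mid z)\le\varepsilon^2B^2\,\mathbf E\|z'-z\|^2\le2\varepsilon^4B^2d.$$

If $h=\sum_nh_n$ is the Hermite decomposition, then

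$$\mathbf E\big[\mathbf E(R_0\mid z)^2\big]=\sum_n\big(1-(1-\varepsilon^2)^{n/2}\big)^2\mathbf Eh_n^2\le\varepsilon^4\sum_nn^2\,\mathbf Eh_n^2=\varepsilon^4\,\mathbf E\big(\|\nabla^2h\|_F^2+\|\nabla h\|^2\big).$$

Thus $\mathbf ER_0^2=\tilde O(\varepsilon^4d)$.

We may write $\langle\nabla h(z),u\rangle=\|\nabla h(z)\|N$ with $N$ independent of $z$. Let $\ell=\mathbf E\|\nabla h\|$. Since $\operatorname{Var}\|\nabla h\|\le B^2$, (3) gives $s/2\le\ell=\tilde O(\sqrt d)$. Using $\varepsilon\sqrt d\ge1$, we obtain

$$h(z')=h(z)+\varepsilon\ell N+R,\qquad \mathbf ER^2=\tilde O(\varepsilon^4d).$$

Define $\tilde\omega(a)=\mathbf E\,\omega(a+\varepsilon\ell N)$. Since $\omega$ has total variation $\tilde O(1)$,

$$\|\tilde\omega'\|_1=\tilde O(1),\qquad \|\tilde\omega'\|_\infty+\|\tilde\omega''\|_1=\tilde O\Big(\frac1{\varepsilon\sqrt d}\Big),\qquad \|\tilde\omega''\|_\infty=\tilde O\Big(\frac1{\varepsilon^2d}\Big).\tag{5}$$

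Take $b=\varepsilon^{4/3}\sqrt d$. Chebyshev's inequality gives $\Pr(|R|>b)=\tilde O(\varepsilon^{4/3})$. By monotonicity of $\omega$, followed by (4) and (5),

$$\mathbf E\big|\omega(h(z'))-\omega(h(z)+\varepsilon\ell N)\big|\le\mathbf E\big[\tilde\omega(h-b)-\tilde\omega(h+b)\big]+\tilde O(\varepsilon^{4/3})=\tilde O(\varepsilon^{4/3}).$$

Now $q(z)=\tilde O(1)$ w.o.p., and $\mathbf E[q(z)\mid z']=(1-\varepsilon^2)q(z')$. Multiplying the difference above by $q(z)$ and taking expectations yields

$$\mathbf E[\omega(h)q]=\mathbf E[\tilde\omega(h)q]+\tilde O(d^{-4/7}).$$

*Step 2: Decoupling.* The second-order Stein identity gives

$$\mathbf E[\tilde\omega(h)q]=\mathbf E[\tilde\omega'(h)\,\partial_e^2h]+\mathbf E[\tilde\omega''(h)(\partial_eh)^2].$$

By Lemma 3.2, (4) and (5), the last term is $\tilde O(1/(\varepsilon d))=\tilde O(d^{-4/7})$.

Let $\nu'$ be the image of $\nu/\sigma^2$ under $\xi\mapsto\Sigma^{1/2}\xi$. By (2),

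$$\partial_e^2h(z)=M_e+\int\langle\xi,e\rangle^2\cos\langle\xi,z+y\rangle\,\nu'(d\xi),$$

where $M_e\ge0$ is constant and $M_e+\int\langle\xi,e\rangle^2d\nu'\le B$. Each cosine depends on $z$ through a single direction, and that direction belongs to $\mathcal E$. Apply part 2 of Lemma 3.2 to each term and integrate:

$$\mathbf E[\tilde\omega'(h)\partial_e^2h]=\mathbf E[\tilde\omega'(\mu+sN)]\;\mathbf E\partial_e^2h+O(B\delta\|\tilde\omega'\|_\infty).$$

The error is again $\tilde O(1/(\varepsilon d))$. Furthermore,

$$\mathbf E\,\tilde\omega'(\mu+sN)=-\rho\big(\mu,\sqrt{s^2+\varepsilon^2\ell^2}\big)=-\rho(\mu,s)+\tilde O(\varepsilon^2/\sqrt d).$$

We have shown that

$$\mathbf E[\omega(h)q]=-\rho(\mu,s)\,\mathbf E\partial_e^2h+\tilde O(d^{-4/7}).\tag{6}$$

*Step 3: The coefficient.* Extend $P$ by constants outside $[0,1]$. Both $\omega(\mu+sN)$ and $P(\Phi(N))$ lie between $P(\Phi(N)+\delta)$ and $P(\Phi(N)-\delta)$. Their $L^1$ distance is thus at most $2\delta\lambda w_1$. Since $N=\tilde O(1)$ w.o.p., Lemma 3.1 gives $\rho(\mu,s)=\gamma+\tilde O(1/d)$. Together with (6), this proves the claim for $\hat G$.

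*Step 4: The mean update.* Keep $\omega$ fixed and set $\psi(a)=\mathbf E\,\omega(h(z-a))$ and $\chi(a)=\mathbf E\,h(z-a)$. In case (a), evenness gives $\nabla\psi(y)=\nabla\chi(y)=0$. Hence

$$\mathbf E\hat g=-\nabla\psi(0)=\int_0^1\nabla^2\psi(\theta y)\,y\,d\theta,\qquad \mathbf E\nabla h=-\nabla\chi(0)=\int_0^1\nabla^2\chi(\theta y)\,y\,d\theta.$$

Shifting by $\theta y$ changes $h$ by $\tilde O(1)$ in $L^2$. The shifted state is therefore $2B$-regular, and $\rho$ changes by $\tilde O(1/d)$. Applying (6) at that state gives

$$\|\nabla^2\psi(\theta y)+\gamma\nabla^2\chi(\theta y)\|=\tilde O(d^{-4/7}),$$

which proves the claim. In case (b), apply the same argument to the $i$-th partial derivatives along the segment from $0$ to $y_ie_i$. ∎

We next control the deviations from the mean.

**Lemma 3.3.** At any state, the following hold w.o.p.

1. $\operatorname{tr}\hat G-\mathbf E\operatorname{tr}\hat G=\tilde O(\sqrt{d/\lambda})$.
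2. If $\lambda\ge d$, then $\|\hat g-\mathbf E\hat g\|+\|\hat G-\mathbf E\hat G\|=O(\sqrt{d/\lambda}\,\log d)$.

**Proof.** For part 1, truncate each $\|z_j\|^2-d$ at $\pm b$, where $b=\sqrt d\log d$. Deleting a sample removes one term and shifts the later ranks by one. Since the weights are monotone, this changes the weighted sum by at most $2w_1b$. Replacing a sample thus changes it by at most $4w_1b$, and McDiarmid's inequality applies.

For part 2, put $\bar z_j=(1,z_j)$ and $\Lambda(u)=\lambda^{-1}\sum_j\mathbf 1\{U_j\le u\}\bar z_j\bar z_j^\top$. For fixed $u$, the vectors $\mathbf 1\{U_j\le u\}\bar z_j$ are independent with uniformly sub-Gaussian marginals. Bernstein's inequality over a net of the sphere gives $\|\Lambda(u)-\mathbf E\Lambda(u)\|=O(\sqrt{d/\lambda})$ w.o.p.

Let $a=\log d/\sqrt\lambda$. The order statistics satisfy $|U_{(k)}-k/\lambda|\le a$ for all $k$ w.o.p. The matrix $\Lambda(u)$ is increasing in $u$, and $\|\mathbf E\Lambda(u+a)-\mathbf E\Lambda(u-a)\|=O(a\log d)$. Sandwiching gives $\|\Lambda(U_{(k)})-\mathbf E\Lambda(k/\lambda)\|=O(\sqrt{d/\lambda})$ for all $k$. With $w_{\lambda+1}=0$,

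$$\sum_jw_j\bar z_{(j)}\bar z_{(j)}^\top=\lambda\sum_k(w_k-w_{k+1})\Lambda(U_{(k)}).$$

This matrix is w.o.p. within $O(\lambda w_1\sqrt{d/\lambda})$ of a deterministic matrix, and hence of its mean. Its blocks include $\hat g$ and $\hat G+I$. ∎

**Lemma 3.4.** Let $J$ be a set of at most $B$ coordinates. At any state, one can write $\hat g_i=N_i+R_i$ for $i\in J$, where the $N_i$ are independent $N(0,v)$ variables. At a $B$-regular state of type (b), $R_i=\tilde O(d^{-1/2})$ w.o.p.

**Proof.** Let $h^\circ(z)$ be $h(z)$ with the coordinates in $J$ set to zero. Let $\pi(j)$ and $\pi^\circ(j)$ be the ranks of sample $j$ under $h$ and $h^\circ$. Put $N_i=\sum_jw_{\pi^\circ(j)}z_{j,i}$. Since $\pi^\circ$ is independent of the coordinates in $J$, these variables have the stated law.

At a regular state, $|h(z_j)-h^\circ(z_j)|\le b=\tilde O(1)$ for all $j$ w.o.p. Two samples can then change order only if their $h$-values are within $2b$. By (4), every interval of length $4b$ has probability $\tilde O(d^{-1/2})$. Chernoff's bound and $\lambda\ge\sqrt d$ give $\max_j|\pi(j)-\pi^\circ(j)|\le n=\tilde O(\lambda/\sqrt d)$ w.o.p.

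Extend the weights by $w_1$ to the left and by zero to the right. Then

$$\sum_j|w_{\pi(j)}-w_{\pi^\circ(j)}|\le\sum_{k=1}^{\lambda}(w_{k-n}-w_{k+n})\le2nw_1=\tilde O(d^{-1/2}).$$

Finally, $\max_j|z_{j,i}|\le\log d$ w.o.p. ∎

When Lemma 3.4 is applied in each generation, the Gaussian parts are independent over time, because their conditional law does not depend on the state. Azuma's inequality controls the rest. Write $\mathbf E_k$ for expectation given the past. W.o.p., for every window of $n$ consecutive generations before time $d^{10}$ and before the first irregular state,

$$\sum_k\big(R_{k,i}-\mathbf E_k\hat g_{k,i}\big)=\tilde O\big(\sqrt{n/d}\big).\tag{7}$$

The same holds with a given sequence of predictable coefficients bounded by one.

## 4 Global Convergence Bounds

The mean starts in the region of convexity given by Lemma 2.2 if $\sigma_0$ is large enough. We show that it contracts faster than this region shrinks.

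### 4.1 Full Covariance Adaptation

**Theorem 4.1.** Run Algorithm 1 with the full update and

$$\lambda\ge d^2\log^3d,\qquad \zeta\in(0,1],\qquad \sigma_0\ge\|m_0-x^*\|/\tau .$$

There is $c>0$, depending only on $W$, such that w.o.p., for all $t\le d^{10}$,

$$\|m_t-x^*\|\le\|\Sigma_t\|^{1/2}\le\sigma_0\exp\Big(-\frac{c\,\zeta\,t}{K^2\sqrt d}\Big).$$

**Proof.** We show inductively that $\|y\|\le\tau$ and $\kappa\le8K$. Put $S=\Sigma/\sigma^2$, so that $I\preceq S\preceq8KI$. By Lemma 2.2,

$$\mathbf E\nabla^2h=S^{1/2}HS^{1/2},\qquad \mathbf E\nabla h=S^{1/2}\bar HS^{1/2}y .$$

By (3), $\sqrt d/2\le s\le8K^2\sqrt{2d}$. The state is thus $8K^2$-regular, and $1/(8WK^2\sqrt{2d})\le\gamma\le2\sqrt{W/d}$. Theorem 3.1 and Lemma 3.3 give, w.o.p.,

$$\hat g=-\gamma\big(S^{1/2}\bar HS^{1/2}y+o(1)\big),\qquad \varphi(\zeta\hat G)=I-\zeta\gamma\big(S^{1/2}HS^{1/2}+o(1)\big),$$

with errors measured in norm. Denote the next state by primes. Then

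$$S-2\zeta\gamma KS^2\preceq\Sigma'/\sigma^2\preceq S-\tfrac12\zeta\gamma S^2 .$$

Since $\gamma=o(1)$, both scalar maps are increasing on $[1,8K]$. Therefore

$$\|\Sigma'\|\le(1-\zeta\gamma\kappa/2)\|\Sigma\|,\qquad \sigma'^2\ge(1-2\zeta\gamma K)\sigma^2.\tag{8}$$

If $\kappa\ge4K$, the condition number does not increase. Otherwise it increases by a factor of at most $1+o(1)$. In both cases $\kappa'\le8K$. Next, by Lemma 2.2,

$$\begin{aligned}\|y'\|^2&=(y+\hat g)^\top\varphi(\zeta\hat G)^{-1}(y+\hat g)\\&=\|y\|^2-\gamma\,y^\top S^{1/2}(2\bar H-\zeta H)S^{1/2}y+o(\gamma)\\&\le(1-\gamma/2)\|y\|^2+o(\gamma)\le\tau^2 .\end{aligned}$$

This closes the induction. A union bound over generations and the first inequality in (8) prove the theorem. ∎

### 4.2 Step-size Adaptation on Separable Objectives

With a population near $\sqrt d$, the noise in one generation is far larger than the drift. The argument must now average over generations.

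**Theorem 4.2.** Let Assumption 2.2 hold. Run Algorithm 1 with the isotropic update and

$$\lambda\ge1100\,W^2K\log(8K)\,\sqrt d\log d,\qquad \zeta\le\frac1{4K},\qquad \sigma_0\ge\frac{2\|m_0-x^*\|_\infty}\tau .$$

With probability at least $1-1/d$, for all $t\le d^{10}$,

$$\|m_t-x^*\|_\infty\le\sigma_t\le\sigma_0\exp\Big(-\frac{\zeta\,t}{6WK\sqrt d}\Big).$$

**Proof.** Consider the run until $\|y\|_\infty$ first exceeds $\tau$. By Lemma 2.2 and (3), $\sqrt d/2\le s\le K\sqrt{2d}$. The state is therefore $2K$-regular, and $\gamma\ge\gamma_0:=1/(WK\sqrt{2d})$.

Theorem 3.1 and Lemma 3.3 give $\operatorname{tr}\hat G/d=-\gamma(\operatorname{tr}H/d+o(1))$ w.o.p. Hence

$$-\gamma/4\le-\zeta\gamma K\le\log(\sigma'/\sigma)\le-\zeta\gamma_0/4.\tag{9}$$

It remains to show that no coordinate leaves $[-\tau,\tau]$.

Fix $i$ and put $D=\hat g_i-\mathbf E\hat g_i$. Theorem 3.1 gives $\mathbf E\hat g_i=-\gamma(\bar H_{ii}y_i+o(1))$. By Lemma 3.4 with $J=\{i\}$, $\hat g_i=o(1)$ w.o.p. Since $y_i'=(y_i+\hat g_i)\sigma/\sigma'$, each step changes $y_i$ by $o(1)$. For $y_i\in[\tau/2,\tau]$,

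$$y_i'\le e^{\gamma/4}(y_i+\hat g_i)\le y_i+D-\tfrac12\gamma y_i+o(\gamma)\le y_i+D-\gamma_0\tau/5 .$$

Suppose that $y_i$ exits above $\tau$. Consider the $n\ge1$ steps that start in $(\tau/2,\tau]$ after its last visit to $(-\infty,\tau/2]$. Over this window,

$$\sum_kD_k\ge\frac\tau3+\frac{n\gamma_0\tau}5\ge\frac\tau2\sqrt{n\gamma_0}.$$

By (7), the non-Gaussian part of this sum is $\tilde O(\sqrt{n/d})=o(\sqrt{n\gamma_0})$. Therefore $\sum_kN_{k,i}\ge\frac\tau4\sqrt{n\gamma_0}$. For a fixed window, this has probability at most

$$\exp\Big(-\frac{\tau^2\gamma_0}{32v}\Big)\le\exp\Big(-\frac{\tau^2\gamma_0\lambda}{32W}\Big)\le d^{-23}.$$

An exit below $-\tau$ is symmetric. There are at most $2d\cdot d^{20}$ choices of sign, coordinate and window. A union bound and (9) complete the proof. ∎

**Remark 1.** Fix $K,W,\zeta$ and let $x^*\in[-1,1]^d$. For $e^{-d}\le\epsilon\le1/2$, Theorem 4.2 attains $\ell_\infty$ error $\epsilon$ with $O(d\log d\,\log(1/\epsilon))$ evaluations. The counting argument of [20] shows that this is nearly optimal. For each random seed, $T$ rankings allow at most $(\lambda!)^T$ outputs. Success with probability $1/2$ for uniform $x^*$ then requires $\lambda T\log\lambda\ge d\log(1/\epsilon)-1$, even for $f(x)=\|x-x^*\|^2$. Thus the local minima cost at most a factor $O(\log^2d)$ relative to any rank-based method with polynomial population.

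## 5 A Lower Bound for the Population Size

Implementations terminate when the step size falls below a tolerance. Let $T$ be the first generation with $\sigma_T\le d^{-\beta}$. For fixed $\zeta$ and $\sigma_0$, Theorem 4.2 gives $\|m_T-x^*\|_\infty\le d^{-\beta}$ once $\lambda\ge C\sqrt d\log d$. We now show that this order cannot be lowered.

**Theorem 5.1.** Let $f=\frac12\mathrm{Ras}$ and fix $\zeta\in(0,1]$. Run Algorithm 1 with the isotropic update from $m_0=x^*=0$ and $\sigma_0=1/10$. There are $c_0,C_0>0$, depending only on $\zeta$ and $W$, such that whenever

$$\sqrt d\le\lambda\le c_0\sqrt d\log d,$$

we have $T<\infty$ and $\|m_T\|_\infty\ge0.6$ with probability at least $1-C_0\sqrt d/\lambda-o(1)$. On this event, $m_T$ lies outside the gradient-flow basin of the global minimizer.

**Proof.** Below, $c$ and $C$ denote positive constants depending only on $\zeta$ and $W$, and $K=1+20\pi^2$. The Gaussian smoothing $r_\sigma$ of one coordinate of $f$ satisfies

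$$r_\sigma'(x)=x+10\pi e^{-2\pi^2\sigma^2}\sin2\pi x .$$

This function is odd, and for $0\le\sigma\le1/10$,

$$r_\sigma''\ge1\text{ on }[-\tfrac14,\tfrac14],\qquad r_\sigma'\ge0\text{ on }[0,\tfrac12]\cup[32,\infty),\qquad r_\sigma'<0\text{ on }[0.6,0.95].\tag{10}$$

The case $\sigma=0$ proves the last sentence of the theorem.

*Step 1: The step size decreases.* Consider a state with

$$d^{-\beta}<\sigma\le\sigma_0,\qquad \|m\|^2\le\frac d{64K},\qquad \|m\|_\infty\le\log d.\tag{11}$$

At most $d/(4K)$ coordinates lie outside $[-\frac14,\frac14]$, and $|r_\sigma''|\le K$. Hence $\operatorname{tr}\mathbf E\nabla^2h\ge d/2$. By (3), $\sqrt d/3\le s\le K\sqrt{2d}/\sigma$. The state is thus $d^{2\beta}$-regular, and $c\sigma/\sqrt d\le\gamma\le C/\sqrt d$. Theorem 3.1 and Lemma 3.3 give, w.o.p.,

$$-C/\sqrt d\le\log(\sigma'/\sigma)\le-c\sigma/\sqrt d.\tag{12}$$

Let $T'$ be the first time at which (11) fails or the preceding step has violated (12). Each step satisfying (12) has $\sigma-\sigma'\ge c\sigma^2/\sqrt d$. Telescoping gives the deterministic bounds

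$$\sum_{k<T'}\sigma_k^2\le C\sqrt d,\qquad T'\le Cd^{1/2+2\beta}.\tag{13}$$

*Step 2: The run reaches the tolerance.* Apply Lemma 3.4 to the block $J$ of the first $\lceil d^\beta\rceil$ coordinates, and separately to each remaining coordinate. Put $M_{t,i}=\sum_{k<t\wedge T'}\sigma_kN_{k,i}$. By Theorem 3.1, (7) and (13), w.o.p. and uniformly in $i$ and $t\le T'$,

$$m_{t,i}=-\sum_{k<t}\gamma_k\,r'_{\sigma_k}(m_{k,i})+M_{t,i}+o(1).\tag{14}$$

Here the accumulated bias is $\tilde O(T'd^{-4/7})=\tilde O(d^{-1/14})$. Each single step is also $o(1)$ w.o.p.

The martingale $M_{\cdot,i}$ has conditionally Gaussian increments, whose total variance is at most $V:=C\sqrt d/\lambda$. Its oscillation $O_i=\max_{k,t}|M_{t,i}-M_{k,i}|$ therefore satisfies

$$\Pr(O_i>x)\le2e^{-x^2/(8V)}.\tag{15}$$

The same bound holds conditionally for the oscillation after a stopping time.

Suppose that a coordinate traverses an interval on which the drift $-r_\sigma'$ never points in the direction of travel. Applying (14) from its last entry into the interval shows that the length of the interval is at most $O_i+o(1)$. Let $X_i=\max_{t\le T'}|m_{t,i}|$. By (10),

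$$\min(X_i,\tfrac12)\le O_i+o(1),\qquad X_i-32\le O_i+o(1).$$

Together these give $X_i\le65\,O_i+o(1)$.

By (15), $\mathbf EO_i^2\le16V$, and $\max_iO_i\le(\log d)/100$ w.o.p. Markov's inequality for $\sum_iO_i^2$ shows that the last two conditions in (11) hold up to and including time $T'$, except with probability $CV+o(1)$. Hence $T'=T$ with probability at least $1-CV-o(1)$.

*Step 3: Some coordinate escapes.* Let $n=\lfloor c_1\sqrt d\rfloor$, where $c_1$ is so small that $n$ steps satisfying (12) keep $\sigma\ge\sigma_0/2$. On the event $T'=T$ we have $T'>n$, up to the negligible probability that (12) fails.

Suppose that $|m_{t,i}|<1$ for all $t\le n$ and $i\in J$. Since $\sigma_k$ decreases, summation by parts gives

$$\Big|\sum_{k<n}\hat g_{k,i}\Big|=\Big|\sum_{k<n}\frac{m_{k+1,i}-m_{k,i}}{\sigma_k}\Big|\le\frac2{\sigma_{n-1}}\le40 .$$

In these generations, Theorem 3.1 gives $|\mathbf E_k\hat g_{k,i}|\le C/\sqrt d$. By (7), the sums $Z_i=\sum_{k<n}N_{k,i}$ then satisfy $|Z_i|\le C_1$ for all $i\in J$. The constant $C_1$ does not depend on $c_0$.

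Unconditionally, the $Z_i$ with $i\in J$ are independent centered normal variables of variance

$$nv\ge\frac n\lambda\ge\frac{c_1}{2c_0\log d}.$$

For $c_0$ small enough, $\Pr(|Z_i|>C_1)\ge d^{-\beta/2}$. The probability that all of them satisfy $|Z_i|\le C_1$ is then at most $\exp(-d^{\beta/2})$.

*Step 4: That coordinate does not return.* Consider the first time at which some $i\in J$ has $|m_{t,i}|\ge1$, and take the least such $i$. To enter $(-0.6,0.6)$ by time $T'$, this coordinate must traverse $[0.6,0.95]$, or its reflection, against the drift. By (14), the later oscillation of $M_{\cdot,i}$ must then exceed $1/3$. By (15), this has conditional probability at most $2e^{-1/(72V)}\le CV$. Adding the failure probabilities proves the theorem. ∎

**Remark 2.** The failure is caused by the local minima. For $f(x)=\frac12\|x-x^*\|^2$, Lemma 2.2 holds for every $\tau$. The proof of Theorem 4.2 then applies with $\tau=\log^2d$ and $\gamma_0$ of order $1/(\tau\sqrt d)$. For $\zeta\le1/4$ and every $\lambda\ge\sqrt d$, it gives $\|m_t-x^*\|_\infty\le\sigma_t\log^2d$ w.o.p. for all $t\le d^{10}$.

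## 6 Discussion

We have proved (i) that rank-based Gaussian updates recover smoothed first and second derivatives on rugged quadratics, (ii) that the resulting strategies find the global minimizer in polynomial time, and (iii) that the population size needed on the Rastrigin function has order $\sqrt d\log d$, in the sense of Section 5.

The results leave several questions open.

1. The relative error in Theorem 3.1 decays like $d^{-1/14}$, so we obtain scaling laws but no useful constants at benchmark dimensions.
2. We do not analyze evolution paths, or the cumulative and self-adaptive step-size rules used in the population-sizing literature.
3. Theorem 5.1 concerns a fixed learning rate, populations above a constant multiple of $\sqrt d$, and the state at the stopping time. It does not exclude a later recovery, or success under much slower cooling.
4. Our objectives are symmetric about $x^*$ and have bounded $K$. It would be useful to allow asymmetry, and to show that covariance adaptation removes the dependence on the conditioning of $Q$.

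## 7 A Summary of the Bounds

| Update (Reference) | Objective | Population | Conclusion |
|---|---|---|---|
| Isotropic ([8]) | Smooth, start near a local minimum | Fixed | Linear convergence to that local minimum |
| Isotropic ([19]) | Rastrigin | Order $\sqrt d\log d$ | Success predicted by an approximate model |
| Full (Theorem 4.1) | Assumption 2.1 | $d^2\log^3d$ | Global minimizer in $O(d^{5/2}\log^3d\,\log(\sigma_0/\epsilon))$ evaluations |
| Isotropic (Theorem 4.2) | Assumptions 2.1, 2.2 | $C\sqrt d\log d$ | Global minimizer in $O(d\log d\,\log(\sigma_0/\epsilon))$ evaluations |
| Isotropic (Theorem 5.1) | Rastrigin | $\sqrt d\ll\lambda\le c_0\sqrt d\log d$ | Wrong basin at tolerance $d^{-\beta}$, with probability $1-o(1)$ |

Table 1: Bounds for fixed $K,W,\zeta$, large $d$, and $e^{-d}\le\epsilon/\sigma_0\le1/2$. The accuracy $\epsilon$ is Euclidean in Theorem 4.1 and coordinatewise in Theorem 4.2.
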